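# A Sharp Threshold for Interaction Screening with Gaussian and Latent-Factor Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interaction screening deletes the edges of a FANOVA graph that have small sensitivity indices, and replaces the model by a sum of functions of the remaining cliques. With independent inputs, the mean squared error is at most the sum of the superset importances of the deleted edges, and is therefore controlled by crossed derivative-based sensitivity measures (crossed DGSM). We determine how much Gaussian dependence this guarantee tolerates. If the input covariance has condition number $\kappa<2$, it holds for every graph and every dimension $d$, up to the factor $\kappa/(2-\kappa)$. This factor is optimal, and no dimension-free factor exists for $\kappa\ge2$. For each $\kappa>2$ there are examples where the retained model explains none of the variance, although the normalized indices of the deleted edges sum to at most $e^{-c\sqrt d}$. When interactions of order up to $k$ are deleted, the threshold is $k/(k-1)$. The bounds follow from a sharp inequality for inputs that are independent, with exponential-family laws, given a latent factor whose curvature dominates the Fisher information.

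*Keywords:* Sensitivity analysis, Dependent inputs, Crossed DGSM, Superset importance, FANOVA graph, Poincaré inequality

## 1. Introduction

A computer model is much easier to emulate and interpret once it is known to be close to a sum of functions of a few inputs each. Global sensitivity analysis looks for this structure one interaction at a time. One estimates the superset importance of each pair of inputs [9, 10, 14], deletes the pairs for which it is small, and draws the others as the FANOVA graph. The model is then replaced by a sum of functions of the cliques of this graph [15]. Roustant, Fruth, Iooss and Kuhnt [21] showed that superset importances are bounded by mean squared crossed derivatives, so that the screening can be based on derivatives.

The procedure is justified by a local-to-global inequality: the error of the reduced model is at most the sum of the indices of the deleted pairs. This inequality comes from the orthogonality of the Sobol-Hoeffding decomposition, and so requires independent inputs. The refinements in [13, 16, 20] also assume independence. Generalized decompositions exist for dependent inputs [4, 8, 11], but they are not orthogonal.

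Two lines of work come closest to a guarantee under dependence. Baptista et al. [1] bound the conditional mutual information of a single pair by a crossed derivative of the log-density. Bauerschmidt and Bodineau [2] and Eldan, Koehler and Zeitouni [7] prove dimension-free inequalities for weakly coupled spins. In the present vocabulary, [7] bounds the variance by the sum of the total indices, which covers the screening of single inputs. We know of no dimension-free result for a general graph.

In this paper we obtain such a result and find its exact range of validity. Let the inputs be Gaussian, with covariance eigenvalues in $[s,\kappa s]$ and $\kappa<2$. For every graph $G$ and every square-integrable model $g$,

$$
\inf_{(h_C)}\ \mathbb E\Big(g(X)-\sum_{C\text{ clique of }G}h_C(X_C)\Big)^2\ \le\ \frac{\kappa}{2-\kappa}\sum_{\{i,j\}\notin G}D^{\rm super}_{i,j}. \tag{1}
$$

For smooth $g$, the same bound holds with $s^2\,\mathbb E(\partial_i\partial_jg)^2$ in place of $D^{\rm super}_{i,j}$. The factor $\kappa/(2-\kappa)$ cannot be improved for any $\kappa<2$. For $\kappa>2$ the best factor grows faster than any power of $d$. Thus the screening of interactions breaks down at a finite condition number, whereas the screening of single inputs never does. The theorem covers interactions of all orders, Gaussian copulas, non-Gaussian factor models, and pairwise couplings of uniform or binary inputs.

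As in [2, 5, 7], the proof represents the input law as a mixture of product measures. It then uses the $L^2$ method for the Brascamp-Lieb inequality [3], in the vector-valued form developed by Raufi [18] and Cordero-Erausquin [6]. The new ingredient is a curvature bound that holds for every reduced model and depends only on the order of the deleted interactions. The matching examples are built on the pigeonhole principle, a classical hard case for algebraic proof systems [19].

Section 2 defines the indices and the class of input distributions. Section 3 proves the main inequality, and Section 4 computes its constants for usual distributions. Section 5 proves optimality. Section 6 concludes, and an approximation argument is given in Appendix A.

## 2. Global sensitivity measures

### 2.1. Reduced models and the FANOVA graph

Let $X=(X_1,\dots,X_d)$ have a law $\mu$ with a positive density with respect to a product probability measure $\mu_0=\mu_1\otimes\dots\otimes\mu_d$. Let $g\in L^2(\mu)$.

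Fix a family $\mathcal N$ of nonempty subsets of $\{1,\dots,d\}$, the *deleted interactions*. Let $\mathcal C$ be the family of sets that contain no member of $\mathcal N$. A *model function* is a sum $\sum_{C\in\mathcal C}h_C(x_C)$ of measurable functions, and $\mathcal A_{\mathcal N}$ is the space of model functions in $L^2(\mu)$. The error of the reduced model is

$$
D_{\mathcal N}(g)=\inf_{h\in\mathcal A_{\mathcal N}}\int(g-h)^2\,d\mu .
$$

If $\mathcal N$ consists of the missing edges of a FANOVA graph, then $\mathcal C$ consists of its cliques.

Write $h=\sum_Sh_S$ for the Sobol-Hoeffding decomposition under $\mu_0$, and put

$$
\delta_Sh(x,x')=\sum_{U\subseteq S}(-1)^{|S\setminus U|}h(x_U,x'_{-U}).
$$

**Lemma 1.** *A measurable $h$ is a model function if and only if $\delta_Sh=0$ almost everywhere for all $S\notin\mathcal C$. For $h\in L^2(\mu_0)$, this is equivalent to $h_S=0$ for all $S\notin\mathcal C$.*

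*Proof.* If $C\in\mathcal C$ and $S\notin\mathcal C$, then $C$ omits an index of $S$, so $\delta_S$ annihilates every function of $x_C$. Conversely, $h(x)=\sum_S\delta_Sh(x,x')$, and a suitable $x'$ can be fixed by Fubini's theorem. The last claim follows from $h_S=\int\delta_Sh(\cdot,x')\,d\mu_0(x')$. ∎

### 2.2. Superset importance and crossed DGSM

The *superset importance* of a set $I$ is the error made by deleting $I$ alone:

$$
D_I^{\rm super}(g)=D_{\{I\}}(g).
$$

For $I=\{i\}$ this is the total partial variance $\mathbb E\operatorname{var}(g\mid X_{-i})$. For independent inputs, Lemma 1 gives the usual formula $D_I^{\rm super}=\sum_{S\supseteq I}\|g_S\|^2$, and hence

$$
D_{\mathcal N}(g)=\sum_{S\notin\mathcal C}\|g_S\|^2\le\sum_{I\in\mathcal N}D_I^{\rm super}(g). \tag{2}
$$

For real inputs, let $\partial_I=\prod_{i\in I}\partial_i$. The *crossed DGSM* is $\nu_I=\int(\partial_Ig)^2\,d\mu$. Suppose that the inputs are independent with Poincaré constants $C_i$, and that $g$ is smooth with $\partial_Ug\in L^2(\mu)$ for all $U\subseteq I$. Then [21, Theorem 1 and Remark 1] states that

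$$
D_I^{\rm super}(g)\le\Big(\prod_{i\in I}C_i\Big)\nu_I. \tag{3}
$$

### 2.3. A class of dependent inputs

For $\theta>0$, we say that the inputs satisfy $(H_\theta)$ if there is a latent factor $Z\in\mathbb R^m$, with a smooth positive density $e^{-\Phi}$, such that the following two conditions hold.

1. Given $Z=z$, the inputs are independent with laws
$$\mu_{i,z}(dx_i)=e^{\langle z,T_i(x_i)\rangle-A_i(z)}\mu_i(dx_i),$$
where $T_i$ is $\mathbb R^m$-valued and the normalizing function $A_i$ is finite on $\mathbb R^m$.

2. The Fisher information $\mathcal F(z)=\sum_i\operatorname{cov}(T_i(X_i)\mid Z=z)$ satisfies
$$\mathcal F(z)\preceq\theta\,\nabla^2\Phi(z)\quad\text{for all }z.$$

The number $\theta$ is a signal-to-noise ratio, and independence corresponds to $\theta\to0$. The dimension $m$ is arbitrary. An input may be discrete, or may be a group of variables with any internal dependence.

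## 3. A link between the screening error and the indices of the deleted interactions

Let $D^z_{\mathcal N}(g)$ be the error of the reduced model under the product measure $\mu_z=\bigotimes_i\mu_{i,z}$.

**Theorem 1.** *Assume $(H_\theta)$. Suppose that every set in $\mathcal N$ has at most $k$ elements, and that $(k-1)\theta<1$. Put*

$$
K=K_k(\theta)=\frac{1+\theta}{1-(k-1)\theta}.
$$

*Then, for all $g\in L^2(\mu)$,*

$$
D_{\mathcal N}(g)\le K\,\mathbb E\big[D^Z_{\mathcal N}(g)\big]\le K\sum_{I\in\mathcal N}D_I^{\rm super}(g). \tag{4}
$$

*Suppose in addition that the inputs are real, that $C_i$ is a Poincaré constant of $\mu_{i,z}$ for every $z$, and that $g$ is smooth with $\partial_Ug\in L^2(\mu)$ whenever $U\subseteq I\in\mathcal N$. Then*

$$
D_{\mathcal N}(g)\le K\sum_{I\in\mathcal N}\Big(\prod_{i\in I}C_i\Big)\nu_I. \tag{5}
$$

The following lemma is the only place where the structure of the reduced model is used. It measures how far multiplication by an additive function can move a model function out of the model.

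**Lemma 2.** *Consider a product probability measure on a finite product space. Let $P$ be the orthogonal projection onto $\mathcal A_{\mathcal N}$, and let $T=\sum_iT_i(x_i)$. If the sets in $\mathcal N$ have at most $k$ elements, then every $v\in(\mathcal A_{\mathcal N})^m$ satisfies*

$$
\big\|(1-P)\langle T,v\rangle\big\|^2\le k\,\mathbb E\langle v,\operatorname{cov}(T)\,v\rangle .
$$

*Proof.* Adding a constant vector to $T_i$ changes neither side, so assume that each $T_i$ is centered. Let $\Gamma_i=\operatorname{cov}(T_i)$, and decompose $v=\sum_{C\in\mathcal C}v_C$.

If $i\in C$, then $\langle T_i,v_C\rangle$ is a function of $x_C$ and is annihilated by $1-P$. If $i\notin C$, it is a function of $x_{C\cup\{i\}}$ that is centered in each of these variables, and its squared norm is $\mathbb E\langle v_C,\Gamma_iv_C\rangle$. Hence, for $S\notin\mathcal C$, the component of $\langle T,v\rangle$ indexed by $S$ is

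$$
\sum_{i\in S:\ S\setminus\{i\}\in\mathcal C}\langle T_i,v_{S\setminus\{i\}}\rangle .
$$

Choose $I\in\mathcal N$ with $I\subseteq S$. If $S\setminus\{i\}\in\mathcal C$, then $i\in I$. So the sum has at most $k$ terms. The Cauchy-Schwarz inequality and orthogonality now give

$$
\big\|(1-P)\langle T,v\rangle\big\|^2\le k\sum_i\sum_{C\in\mathcal C}\mathbb E\langle v_C,\Gamma_iv_C\rangle=k\,\mathbb E\langle v,\operatorname{cov}(T)\,v\rangle .\qquad ∎
$$

*Proof of Theorem 1.* We begin with the two consequences of the first inequality in (4). If $h\in\mathcal A_{\{I\}}$, then $h\in L^2(\mu_z)$ for almost every $z$, and $D^z_{\{I\}}(g)\le\int(g-h)^2d\mu_z$. Averaging over $z$ and minimizing over $h$ gives $\mathbb E\,D^Z_{\{I\}}(g)\le D_I^{\rm super}(g)$. Together with (2), applied under $\mu_z$, this proves the second inequality in (4). Applying (2) and (3) under $\mu_z$ and averaging gives (5).

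It remains to prove the first inequality in (4). Put $T=\sum_iT_i$, $\psi=\Phi+\sum_iA_i$ and $\eta=\theta/(1+\theta)$. The joint law of $(X,Z)$ is

$$
\pi(dx,dz)=e^{\langle z,T(x)\rangle-\psi(z)}\mu_0(dx)\,dz .
$$

Since $\nabla^2\psi=\nabla^2\Phi+\mathcal F$, the assumptions give

$$
\mathcal F(z)\preceq\eta\,\nabla^2\psi(z),\qquad k\eta<1,\qquad K=\frac1{1-k\eta}. \tag{6}
$$

We assume here that each input takes finitely many values. Appendix A removes this restriction. The argument uses only (6), the smoothness of $\psi$ and the finiteness of $\pi$.

Write $\mathcal A=\mathcal A_{\mathcal N}$, which is now finite-dimensional. Norms and inner products are those of $L^2(\pi)$. Let $P$ be the orthogonal projection of $L^2(\pi)$ that, for each $z$, projects onto $\mathcal A$ in $L^2(\mu_z)$. Let $r=r(x)$ be the residual of $g$ after projection onto $\mathcal A$ in $L^2(\mu)$. Then

$$
\|r\|^2=D_{\mathcal N}(g),\qquad \|(1-P)r\|^2=\mathbb E\,D_{\mathcal N}^Z(g).
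$$

*Step 1: a curvature estimate.* For $\varphi\in C_c^\infty(\mathbb R^m;\mathcal A)$, define

$$
\mathcal L\varphi=-\Delta_z\varphi+\langle\nabla\psi(z)-T(x),\nabla_z\varphi\rangle .
$$

For fixed $x$, this is the symmetric diffusion operator of the weight $e^{\langle z,T(x)\rangle-\psi(z)}$. Two integrations by parts in $z$ give Bochner's identity

$$
\|\mathcal L\varphi\|^2=\int\Big(|\nabla_z^2\varphi|^2+\langle\nabla_z\varphi,\nabla^2\psi\,\nabla_z\varphi\rangle\Big)d\pi .
$$

For each $z$, all $z$-derivatives of $\varphi$ belong to $\mathcal A$. Therefore $(1-P)\mathcal L\varphi=-(1-P)\langle T,\nabla_z\varphi\rangle$. Lemma 2 under $\mu_z$, followed by (6) and Bochner's identity, yields

$$
\|(1-P)\mathcal L\varphi\|^2\le k\int\langle\nabla_z\varphi,\mathcal F\,\nabla_z\varphi\rangle\,d\pi\le k\eta\,\|\mathcal L\varphi\|^2 .
$$

Equivalently,

$$
\|(1-P)\mathcal L\varphi\|^2\le\frac{k\eta}{1-k\eta}\,\|P\mathcal L\varphi\|^2. \tag{7}
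$$

*Step 2: $Pr$ is in the closure of the functions $P\mathcal L\varphi$.* Let $w=Pw\in L^2(\pi)$ be orthogonal to all these functions. We must show that $w$ is orthogonal to $Pr$.

Fix a basis of $\mathcal A$, and let $G(z)$ be its Gram matrix for the measure $e^{\langle z,T\rangle-\psi(z)}\mu_0$. This matrix is smooth and positive definite. In this basis, the orthogonality says that

$$
\sum_j\partial_{z_j}\big(G\,\partial_{z_j}w\big)=0
$$

in the sense of distributions. The system is elliptic, so $w$ is smooth.

Take $\varphi=\omega^2w$, where $\omega(z)$ is a smooth cutoff. This gives $\|\omega\nabla_zw\|\le2\|w\nabla\omega\|$. Letting $\omega\uparrow1$ with $\sup|\nabla\omega|\to0$ shows that $w$ does not depend on $z$. Thus $w\in\mathcal A$, and $\langle w,Pr\rangle=\langle w,r\rangle=0$.

*Step 3: conclusion.* Since $r$ does not depend on $z$, we have $\langle\mathcal L\varphi,r\rangle=0$. By (7),

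$$
|\langle P\mathcal L\varphi,Pr\rangle|=|\langle(1-P)\mathcal L\varphi,(1-P)r\rangle|\le\sqrt{\frac{k\eta}{1-k\eta}}\ \|P\mathcal L\varphi\|\,\|(1-P)r\| .
$$

By Step 2 we may let $P\mathcal L\varphi$ tend to $Pr$. This gives $\|Pr\|^2\le\frac{k\eta}{1-k\eta}\|(1-P)r\|^2$. Adding $\|(1-P)r\|^2$ to both sides, we obtain $\|r\|^2\le K\|(1-P)r\|^2$. ∎

**Remark 1.** The interactions may be tested in groups. If $\mathcal N=\bigcup_j\mathcal N_j$, the same averaging argument gives $D_{\mathcal N}\le K\sum_jD_{\mathcal N_j}$. In the other direction, $D_{\mathcal N}\ge\max_jD_{\mathcal N_j}$ always holds.

## 4. Computation of the constants for usual distributions

### 4.1. Gaussian inputs and Gaussian copulas

**Corollary 1.** *Let $X$ be Gaussian, with covariance eigenvalues in $[s,\kappa s]$. Suppose that the sets in $\mathcal N$ have at most $k$ elements and that $(k-1)\kappa<k$. Then, under the respective assumptions on $g$ in Theorem 1,*

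$$
D_{\mathcal N}(g)\le\frac{\kappa}{k-(k-1)\kappa}\sum_{I\in\mathcal N}D_I^{\rm super},
\qquad
D_{\mathcal N}(g)\le\frac{\kappa}{k-(k-1)\kappa}\sum_{I\in\mathcal N}s^{|I|}\nu_I .
$$

*Proof.* We may assume that $X$ is centered and $\kappa>1$. Write $X=LZ+\sqrt s\,\varepsilon$, where $Z$ and $\varepsilon$ are independent standard normal vectors and $LL^\top=\operatorname{cov}(X)-s\,\mathrm{Id}$. Take $\mu_i$ normal with mean zero and variance $s$, and $T_i(x_i)=x_iL_i/s$, where $L_i$ is the $i$th row of $L$. Then $\mathcal F=L^\top L/s\preceq(\kappa-1)\mathrm{Id}$. So $(H_\theta)$ holds with $\theta=\kappa-1$, and $C_i=s$. ∎

The case $k=2$ is (1). For example, take unit variances and correlations $0.1^{|i-j|}$. The eigenvalues lie in $[9/11,11/9]$, and the corollary gives $D_{\mathcal N}\le2\sum_{\{i,j\}\notin G}\nu_{i,j}$ for every graph $G$ and every $d$.

The quantities $D_{\mathcal N}$ and $D_I^{\rm super}$ are unchanged by monotone reparametrizations of the individual inputs. The first bound therefore holds for arbitrary continuous marginals joined by a Gaussian copula, with $\kappa$ the condition number of its correlation matrix.

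The factor $Z$ need not be Gaussian. If $X=LZ+\sqrt s\,\varepsilon$ and $\nabla^2\Phi\succeq\mathrm{Id}$, the same computation gives $\theta=\|L\|_{\rm op}^2/s$ and $C_i=s$.

### 4.2. Pairwise couplings

Consider real inputs with law

$$
\mu(dx)\propto\exp\big(\tfrac12x^\top Jx\big)\,\mu_0(dx),\qquad J=LL^\top .
$$

Suppose that all exponential tilts of the $\mu_i$ exist and have variance at most $\chi$. Take $T_i(x_i)=x_iL_i$ and $\Phi(z)=|z|^2/2-\sum_iA_i(z)$, up to a constant. Integrating out $z$ returns $\mu$.

With $\eta=\chi\|J\|_{\rm op}$, we have $\mathcal F\preceq\eta\,\mathrm{Id}$ and $\nabla^2\Phi=\mathrm{Id}-\mathcal F$. So if $k\eta<1$, Theorem 1 applies with $\theta=\eta/(1-\eta)$, that is, with

$$
K=\frac1{1-k\,\chi\,\|J\|_{\rm op}}. \tag{8}
$$

Table 1 lists admissible constants. The first row follows from the Brascamp-Lieb inequality [3]. The Poincaré constant in the second row holds for every log-concave density on $[a,b]$ [17]. The remaining variances are direct computations.

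| Reference law $\mu_i$ | $\chi$ | $C_i$ |
|---|---|---|
| Normal with variance $\sigma^2$, possibly truncated to an interval | $\sigma^2$ | $\sigma^2$ |
| Uniform on $[a,b]$ | $(b-a)^2/12$ | $(b-a)^2/\pi^2$ |
| Uniform on $\{-1,1\}$ | $1$ | not applicable |

Table 1: Constants valid for all exponential tilts of the reference law.

**Remark 2.** For binary inputs, with $\mathcal N$ the family of all singletons, (4) and (8) give the Poincaré inequality of [7]. For $J=0$ and $\mathcal N=\{I\}$, (5) and Table 1 give the normal and uniform cases of [21].

## 5. Examples attaining the bound

### 5.1. Optimality of the constant and of the threshold

Let $\mu_*$ be a symmetric law of variance one whose exponential tilts all exist and have variance at most one. Examples are the standard normal law and the uniform laws on $[-\sqrt3,\sqrt3]$ and on $\{-1,1\}$.

**Theorem 2.** *Fix $k\ge2$, $\theta>0$ and such a law $\mu_*$. For each $n\ge2$ there are $d=n(n(k-1)+1)$ inputs satisfying $(H_\theta)$ with $\mu_i=\mu_*$, a family $\mathcal N$ of $k$-element sets, and a multilinear polynomial $g$, such that*

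$$D_{\mathcal N}(g)=\operatorname{var}(g)>0$$

*and both ratios*

$$
\frac{D_{\mathcal N}(g)}{\sum_{I\in\mathcal N}D_I^{\rm super}(g)},\qquad\frac{D_{\mathcal N}(g)}{\sum_{I\in\mathcal N}\nu_I}
$$

*behave as follows when $n\to\infty$.*

1. *If $(k-1)\theta<1$, their lower limits are at least $K_k(\theta)$.*
2. *If $(k-1)\theta=1$, they tend to infinity.*
3. *If $(k-1)\theta>1$, they eventually exceed $e^{c\sqrt d}$ for some $c=c(k,\theta)>0$.*

*When $\mu_*$ is normal, the inputs are Gaussian with extreme covariance eigenvalues $1$ and $1+\theta$.*

In particular, the constants and thresholds of Theorem 1 and Corollary 1 are optimal.

*Proof.* Put $\ell=k-1$ and $N=n\ell+1$.

*Step 1: the inputs.* Arrange the inputs in an array $X_{a,j}$ with $N$ rows and $n$ columns. Let $\mathcal N$ consist of all sets of $k$ inputs from the same column. For $k=2$, the FANOVA graph joins two inputs exactly when they lie in different columns.

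Let $Z$ be standard normal in $\mathbb R^N$. Given $Z$, draw the $X_{a,j}$ independently from the tilt of $\mu_*$ with parameter $\tau_a=\sqrt{\theta/n}\,Z_a$. Let $m(\tau)$ be the mean of this tilt, so that $m'(\tau)$ is its variance. Then $\mathcal F=\theta\operatorname{diag}(m'(\tau_a))\preceq\theta\,\mathrm{Id}$, which is $(H_\theta)$.

The rows are independent and centered. With $u=n^{-1/2}(1,\dots,1)$, each row has covariance

$$
s_n(\mathrm{Id}+\theta_nuu^\top),\qquad s_n=\mathbb E\,m'(\tau_1),\qquad\theta_n=n\,\mathbb E\,m(\tau_1)^2/s_n .
$$

Since $m(0)=0$, $m'(0)=1$ and $0\le m'\le1$, dominated convergence gives $s_n\to1$ and $\theta_n\to\theta$. In particular $\mathbb EX_{1,1}^2\to1$. In the normal case, $s_n=1$ and $\theta_n=\theta$.

*Step 2: reduction to a polynomial inequality.* Let $p\ne0$ be a homogeneous polynomial of degree $N$ on $\mathbb R^n$. Let $g$ be the symmetric $N$-linear function of the rows with $g(y,\dots,y)=p(y)$.

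A set in $\mathcal C$ has at most $\ell$ elements in each column, hence at most $n\ell<N$ elements. It therefore misses a row. Apply Lemma 1 with the rows as independent inputs. No $h\in\mathcal A_{\mathcal N}$ has a Sobol-Hoeffding component involving all rows, whereas $g$ consists of that component alone. Thus $g\perp\mathcal A_{\mathcal N}$ and $D_{\mathcal N}(g)=\operatorname{var}(g)$.

For $I\in\mathcal N$, the function $g-\big(\prod_{i\in I}x_i\big)\partial_Ig$ belongs to $\mathcal A_{\{I\}}$, and $\partial_Ig$ involves only rows disjoint from $I$. Hence

$$
D_I^{\rm super}(g)\le(\mathbb EX_{1,1}^2)^k\,\nu_I .
$$

So it suffices to treat the second ratio.

Let $\zeta_0,\dots,\zeta_n$ be independent standard complex Gaussian variables. For a polynomial $f$ on $\mathbb R^n$, define

$$
\|f\|^2=\mathbb E|f(\xi)|^2,\qquad\xi_j=\zeta_j+w,\qquad w=\sqrt{\theta_n/n}\,\zeta_0 .
$$

Wick's formula [12] gives $\mathbb Eg^2=s_n^N\|p\|^2/N!$. If $I$ lies in column $j$, then $\partial_Ig$ is the symmetric $(N-k)$-linear form associated with $\frac{(N-k)!}{N!}\partial_j^kp$. There are $\binom Nk$ such sets in each column. Therefore

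$$
\frac{D_{\mathcal N}(g)}{\sum_{I\in\mathcal N}\nu_I}=s_n^k\,R(p),\qquad R(p)=\frac{k!\,\|p\|^2}{\sum_j\|\partial_j^kp\|^2}. \tag{9}
$$

We record the conditional moments of $\xi_j$. Put $t=|w|^2=\theta_nU/n$, where $U$ is standard exponential. Expanding by the binomial theorem and using $\mathbb E\zeta_j^r\bar\zeta_j^{r'}=r!\,\mathbf 1_{r=r'}$, we find

$$
\mathbb E\big[|\xi_j|^{2\ell}\mid w\big]=\ell!\,\alpha(t),\qquad
\mathbb E\big[\xi_j^k\bar\xi_j^{\ell}\mid w\big]=\ell!\,w\,\beta(t),\qquad
\mathbb E\big[|\xi_j|^{2k}\mid w\big]\ge k!,
$$

where

$$
\alpha(t)=\sum_{r=0}^{\ell}\binom\ell r\frac{t^r}{r!},\qquad\beta(t)=\sum_{r=0}^{\ell}\binom k{r+1}\frac{t^r}{r!}.
$$

These polynomials satisfy $1+\ell t\le\alpha(t)\le e^{\ell t}$ and $\beta\ge\max(k,\alpha)$. Finally, put $Q(y)=\prod_jy_j^\ell$.

*Step 3: below and at the threshold.* Take $p=Q\cdot\sum_jy_j$. Then $\partial_j^kp=k!\prod_{i\ne j}y_i^\ell$, so

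$$
\frac1{k!}\sum_j\|\partial_j^kp\|^2=n\,k!\,(\ell!)^{n-1}\,\mathbb E\alpha^{n-1}.
$$

Separating the diagonal and off-diagonal terms of $|p(\xi)|^2$ gives

$$
\|p\|^2\ge n\,k!\,(\ell!)^{n-1}\,\mathbb E\alpha^{n-1}+n(n-1)(\ell!)^n\,\mathbb E\big[t\beta^2\alpha^{n-2}\big].
$$

Consequently

$$
R(p)\ge1+\frac{n-1}{k}\,\frac{\mathbb E[t\beta^2\alpha^{n-2}]}{\mathbb E\,\alpha^{n-1}}. \tag{10}
$$

For fixed $U$, we have $\alpha(t)^n\to e^{\ell\theta U}$ and $\alpha(t)^n\le e^{\ell\theta_nU}$. If $\ell\theta<1$, we use $\beta\ge k$ and dominated convergence to get

$$
\liminf_{n\to\infty}R(p)\ge1+k\theta\,\frac{\mathbb E[Ue^{\ell\theta U}]}{\mathbb E\,e^{\ell\theta U}}=1+\frac{k\theta}{1-\ell\theta}=K_k(\theta).
$$

This proves the first claim.

If $\ell\theta=1$, we use $\beta^2\ge k\alpha$ in (10) to get

$$
R(p)\ge\frac{n-1}n\,\theta_n\,\frac{\mathbb E[U\alpha^{n-1}]}{\mathbb E\,\alpha^{n-1}} .
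$$

The denominator tends to infinity by Fatou's lemma. For each fixed $M$, its part on $\{U\le M\}$ stays bounded. So the last quotient has lower limit at least $M$ for every $M$. This proves the second claim.

*Step 4: above the threshold.* Suppose that $\ell\theta>1$, and take

$$
p(y)=\int_0^{\langle u,y\rangle}Q(y-\tau u)\,d\tau .
$$

This polynomial is homogeneous of degree $N$, and its derivative in the direction $u$ is $\partial_up=Q$. Let $\Pi$ be the orthogonal projection onto $u^\perp$. Since $\partial_j^kQ=0$, differentiating the integral $k$ times leaves only boundary terms:

$$
\partial_j^kp=n^{-1/2}\sum_{r=0}^{k-1}\partial_j^{\,k-1-r}\big[(\partial_j^rQ)\circ\Pi\big]. \tag{11}
$$

Let $\|f\|_0^2=\mathbb E|f(\zeta_1,\dots,\zeta_n)|^2$. In any orthonormal coordinates, the monomials $y^\gamma$ are orthogonal for this norm, with squared norms $\gamma!$. If the first coordinate is $\langle u,y\rangle$, they are also orthogonal for $\|\cdot\|$, with squared norms $(1+\theta_n)^{\gamma_1}\gamma!$. For $f$ of degree at most $N$, it follows that

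$$
\|\partial_jf\|_0^2\le N\|f\|_0^2,\qquad\|f\circ\Pi\|=\|f\circ\Pi\|_0\le\|f\|_0,\qquad\|\partial_uf\|^2\le N\|f\|^2 .
$$

The right side of (11) depends only on $\Pi y$, and $\|Q\|_0^2=(\ell!)^n$. Hence

$$
\sum_j\|\partial_j^kp\|^2\le k^2N^{k-1}(\ell!)^n .
$$

For large $n$, the number $b=\ell\theta_n$ exceeds one. Restricting the expectation to $\{U\ge n(1-1/b)\}$ gives

$$
N\|p\|^2\ge\|Q\|^2=(\ell!)^n\,\mathbb E\alpha^n\ge(\ell!)^n\,\mathbb E\Big(1+\frac{bU}n\Big)^n\ge(\ell!)^n\big(b\,e^{1/b-1}\big)^n .
$$

Therefore

$$
R(p)\ge\frac{k!}{k^2N^k}\big(b\,e^{1/b-1}\big)^n .
$$

Now $b\to\ell\theta>1$, and $b\,e^{1/b-1}>1$ for every $b>1$. Since $d\sim\ell n^2$, the third claim follows from (9). ∎

### 5.2. Equicorrelated inputs

The examples above have one latent factor per row. A single common factor is enough to produce the same constant and the same threshold.

**Proposition 1.** *Fix $k\ge2$ and $\theta>0$. Consider centered Gaussian inputs with covariance $\mathrm{Id}+(\theta/d)\mathbf 1\mathbf 1^\top$. The supremum of $D_{\mathcal N}(g)/\sum_{I\in\mathcal N}\nu_I$, over $d$, over families $\mathcal N$ of $k$-element sets and over polynomials $g\notin\mathcal A_{\mathcal N}$, equals $K_k(\theta)$ if $(k-1)\theta<1$. Otherwise it is infinite.*

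*Proof.* The upper bound is Corollary 1. For the lower bound, fix $n$ and $p$ as in the preceding proof, with $\theta_n=\theta$. Use $n$ columns of $M$ inputs each, and again delete the $k$-element subsets of each column.

The variables $Y_j=M^{-1/2}\sum_aX_{a,j}$ have covariance $\mathrm{Id}+\theta uu^\top$. Let $g$ be the Wick polynomial of $p(Y)$, that is, its projection onto the $N$th Gaussian chaos [12]. Then

$$
\mathbb Eg^2=\|p\|^2,\qquad\sum_{I\in\mathcal N}\nu_I=\binom MkM^{-k}\sum_j\|\partial_j^kp\|^2\le\frac1{k!}\sum_j\|\partial_j^kp\|^2 .
$$

Gaussian integration by parts gives $\mathbb E[gh]=\mathbb E[\Lambda h]$, where $\Lambda=p(\operatorname{cov}(Y,X)\nabla)$. For nonsmooth $h$, the right side is understood in the weak sense. The coefficient of each $\partial_{i_1}\cdots\partial_{i_N}$ in $\Lambda$ is $O(M^{-N/2})$.

A term with $N$ distinct indices has $k$ of them in one column. It annihilates $\mathcal A_{\mathcal N}$, by Lemma 1 applied on boxes. The remaining $O(M^{N-1})$ terms form a coefficient tensor $B$ of Euclidean norm $O(M^{-1/2})$. As the covariance dominates the identity,

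$$
|\mathbb E[B(\nabla)h]|\le\sqrt{N!}\,|B|\,\|h\|_{L^2(\mu)} .
$$

So the projection of $g$ onto the closure of $\mathcal A_{\mathcal N}$ tends to zero as $M\to\infty$. The supremum is therefore at least $R(p)$. Letting $n\to\infty$ in Steps 3 and 4 finishes the proof. ∎

## 6. Conclusion

For Gaussian inputs, small pairwise indices certify every FANOVA graph, with a dimension-free constant, exactly when the bound on the condition number is below 2. The optimal constant is $\kappa/(2-\kappa)$. For interactions of order $k$ and latent-factor inputs satisfying $(H_\theta)$, the corresponding condition is $(k-1)\theta<1$.

Beyond the threshold, screening can fail completely, even though all correlations in the examples are $O(d^{-1/2})$. The failure affects the superset importances themselves, so neither better Poincaré constants nor more accurate estimation of the indices can repair it. In that regime the reduced model should be validated directly.

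Two limitations remain. The threshold is a worst case over reduced models, and a particular graph may tolerate more dependence. Also, the proof needs the latent-factor representation. We do not know whether (1) holds for every density $e^{-V}$ with $\kappa^{-1}\mathrm{Id}\preceq\nabla^2V\preceq\mathrm{Id}$.

## Appendix A. Reduction to finitely many input values

We prove the first inequality in (4) for general input spaces. The square roots of $D_{\mathcal N}(g)$ and $\mathbb E\,D^Z_{\mathcal N}(g)$ are seminorms bounded by the norm of $L^2(\mu)$. By density, we may assume that $g$ is a finite linear combination of indicators of measurable rectangles.

*Discretization.* For each integer $n$, choose product sets $E^n=\prod_i\{|T_i|\le r_n\}$ of positive measure, with $r_n\uparrow\infty$. Choose finite-valued functions $T_i^n$ with $\sum_i|T_i^n-T_i|\le1/n$ on $E^n$, and put $T^n=\sum_iT_i^n$. Let $\mathcal F_n(z)$ be the covariance of $T^n$ under the product law proportional to $\mathbf 1_{E^n}e^{\langle z,T^n\rangle}\mu_0$.

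Each $T_i$ has all exponential moments. So, by dominated convergence, we may take $r_n$ so large and the discretization so fine that

$$
\mathcal F_n(z)\preceq\mathcal F(z)+(\eta/n)\,\mathrm{Id}\qquad\text{for }|z|\le n+1 .
$$

Since $T^n$ is bounded, so is $\mathcal F_n$. Hence there is a smooth, radial, convex function $q_n\ge0$ that vanishes for $|z|\le n$ and satisfies $\eta\nabla^2q_n\succeq\mathcal F_n$ for $|z|\ge n+1$. Put

$$
\psi_n=\psi+\frac{1+|z|^2}n+q_n,\qquad\pi_n=\mathbf 1_{E^n}\,e^{\langle z,T^n\rangle-\psi_n}\,\mu_0(dx)\,dz .
$$

Then $\mathcal F_n\preceq\eta\nabla^2\psi_n$ everywhere. Moreover $\pi_n\le\pi$, and the density of $\pi_n$ converges pointwise to that of $\pi$.

The functions $g$ and $T^n$ are constant on the cells of a finite product partition of $E^n$. After discarding null cells, the finite case provides a model function $h_n$ on $E^n$ such that

$$
\int(g-h_n)^2\,d\pi_n\le K\int\Big[\inf_h\int_{E^n}(g-h)^2e^{\langle z,T^n\rangle-\psi_n}\,d\mu_0\Big]dz\le K\,\mathbb E\,D^Z_{\mathcal N}(g). \tag{12}
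$$

The inner infimum is the same over cellwise constant model functions as over all model functions, because the Sobol-Hoeffding components of $g$ are cellwise constant. The last inequality then follows from $\pi_n\le\pi$.

*Passage to the limit.* Let $\rho_n$ and $\rho$ be the densities, with respect to $\mu_0$, of the $x$-marginals of $\pi_n$ and $\pi$. By dominated convergence, $\rho_n\to\rho$ almost everywhere. Integrating over $|z|\le1$ shows that, on each $E^j$, the $\rho_n$ with $n\ge j$ have a common positive lower bound.

By (12), the sequence $(h_n)_{n\ge j}$ is therefore bounded in $L^2(E^j,\mu_0)$. A diagonal subsequence converges weakly on every $E^j$ to a function $h$. The identities $\delta_Sh_n=0$ for $S\notin\mathcal C$ pass to weak limits on $E^j\times E^j$. So $h$ is a model function, by Lemma 1.

Finally, put $\underline\rho_j=\mathbf 1_{E^j}\min(j,\inf_{n\ge j}\rho_n)$. Weak lower semicontinuity and (12) give

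$$
\int(g-h)^2\,\underline\rho_j\,d\mu_0\le K\,\mathbb E\,D^Z_{\mathcal N}(g).
$$

Since $\underline\rho_j\uparrow\rho$, monotone convergence gives the same bound for $\int(g-h)^2d\mu$. In particular $h\in\mathcal A_{\mathcal N}$, which completes the proof. ∎
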